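# The Critical Filter Length for Local Stability of Signed LMS Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign-sign and signed regressor LMS algorithms are studied when the input is an i.i.d. source observed through an unknown finite impulse response channel. We ask how many taps the adaptive filter can have before some channel makes it locally unstable. If the first nonzero even cumulant of the source beyond the variance has order $2m$, then an explicit number $d_m=m+2\sqrt m+O(1)$ of taps always permits instability. In particular, five taps permit it whenever the fourth cumulant is nonzero.

The number $d_m$ is exact for every $m$. For symmetric sources sufficiently close to Gaussian, every shorter filter is stable on every channel. Both statements come from a sharp degree threshold for an inequality between difference operators and pointwise powers.

## 1. Introduction

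Adaptive filters often save multiplications by replacing the regressor with its sign. The parameter error of a filter with $d$ taps then obeys

$$W_{k+1}=W_k-\mu\,\mathrm{sgn}(X_k)\,\chi(X_k^TW_k+U_k),\tag{1}$$

where $X_k=(x_k,\dots,x_{k-d+1})^T$, $U_k$ is a disturbance, and $\mathrm{sgn}(0)=0$. The choice $\chi(e)=e$ gives the signed regressor algorithm, and $\chi(e)=\mathrm{sgn}(e)$ gives the sign-sign algorithm. Bucklew, Kurtz and Sethares [1] showed that the local behavior of both, for small $\mu$, is governed by the eigenvalues of

$$M=E\{\mathrm{sgn}(X_0)X_0^T\}.\tag{2}$$

Their worked examples have white inputs. In communications, the input is more often

$$x_k=\sum_j h_j\xi_{k-j},\tag{3}$$

where the law of the i.i.d. source $\xi$ is known and the channel $h$ is not. The designer chooses $d$. How large can $d$ be if no channel is to cause instability?

For a Gaussian source there is no limit, since Bussgang's theorem [2] makes $M$ a positive multiple of $R=E\{X_0X_0^T\}$. Gaussian identities also underlie recent sharp analyses of the sign-sign algorithm under the name signSGD [3], [4]. For other inputs, excitation conditions and instability results appear in [5], [6], and counterexamples for signSGD in [7]. These works test a given input or construct a bad one. We know of no earlier result that fixes a non-Gaussian source and locates the length at which stability over all channels is lost.

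The answer involves the sequence

$$d_m=m+1+\min\Big\{m,\ \min_{t=1,3,5,\dots}\big(t+\lceil m/t\rceil\big)\Big\}.\tag{4}$$

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d_m$ | 5 | 7 | 9 | 11 | 12 | 14 | 15 | 16 | 18 | 122 |

Informally, two effects compete. A narrowband channel makes $R$ nearly singular, so that a small error in Bussgang's relation can change the sign of an eigenvalue. The same channel makes $x_k$ nearly Gaussian, and so reduces that error. The filter length decides which effect wins. The pattern $d_m=2m+1$ breaks at $m=6$, where channels with two passbands of very different widths become the worst case.

## 2. Principal Theorems

A *channel* is a nonzero, finitely supported real sequence on $\mathbb Z$. For sequences, $\|\cdot\|$ is the $\ell^2$ norm, and powers and other functions act pointwise.

**Assumption (A.1)** The $\xi_k$ are i.i.d. with mean zero, variance one, and finite moments of all orders.

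The *order* of the source is the least $m\ge2$ for which the cumulant $\kappa_{2m}$ is nonzero. Every non-Gaussian source has an order. Otherwise $\xi_0-\xi_1$ would have Gaussian moments, and Cramér's decomposition theorem would make $\xi_0$ Gaussian.

**Assumption (A.2)** The $U_k$ are i.i.d., integrable, symmetric and independent of the source. They have a bounded continuous density $f_u$ with $f_u(0)>0$.

Call the filter *stable* if every eigenvalue of $M$ has positive real part, and *unstable* if some eigenvalue has negative real part. The *critical length* of a source is the least $d$ at which some channel makes the filter unstable.

These terms describe (1) as follows. By [1, Theorem 2.1], for fixed $W_0$ the process $W_{[t/\mu]}$ converges in probability as $\mu\to0$, uniformly on bounded time intervals, to the solution of

$$\dot W=-E\{\mathrm{sgn}(X_0)\chi(X_0^TW+U_0)\}.$$

The right side is Lipschitz and $C^1$, with Jacobian $-M$ or $-2f_u(0)M$ at the equilibrium $0$. In the stable case this equilibrium is exponentially attracting. In the unstable case, from suitable arbitrarily small initial errors, (1) leaves a fixed ball with probability tending to one as $\mu\to0$.

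**Theorem 2.1** *Let the source satisfy A.1 and have order $m$. For every $d\ge d_m$ there is a channel for which $M$ is symmetric and has a negative eigenvalue.*

No density or symmetry is required of the source. For the converse, we measure distance from the Gaussian law through the characteristic function $\varphi$ of $\xi_0$.

**Assumption (A.3)** The source is symmetric and $\varphi(u)=\exp(-u^2/2-\rho(u))$, where $\sup_{\mathbb R}|\rho^{(k)}|\le\epsilon\le\frac12$ for $2\le k\le2d_m$.

**Theorem 2.2** *Let the source have order $m$ and satisfy A.1 and A.3. For every $d<d_m$ and every channel with $\|h\|=1$,*

$$\big\|R^{-1/2}MR^{-1/2}-\sqrt{2/\pi}\,I\big\|_{\rm op}\le C_m\epsilon,\tag{5}$$

*where $C_m$ depends only on $m$. In particular, if $C_m\epsilon<\sqrt{2/\pi}$, then $M+M^T$ is positive definite and the filter is stable on every channel.*

Section 3.4 gives sources of every order with $\epsilon$ arbitrarily small, so the two theorems meet.

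**Corollary 2.1** *The largest critical length among sources of order $m$ is exactly $d_m$. It is attained by every source of that order which satisfies A.3 with $\epsilon$ small enough.*

The threshold originates in a deterministic inequality. A real polynomial $D(z)=\sum_iw_iz^i$ acts on sequences by $(Dh)_j=\sum_iw_ih_{j-i}$.

**Theorem 2.3** *Let $m\ge2$ and $N\ge1$. There is a constant $C$ such that*

$$\|D(h^{2m-1})\|\le C\|h\|^{2m-2}\|Dh\|\tag{6}$$

*for all channels $h$ and all real $D$ of degree at most $N$ if and only if $N\le d_m-2$.*

The proofs are collected in the Appendix.

## 3. Examples

Put $b_j=E\{\xi_{-j}\,\mathrm{sgn}(x_0)\}$. Stationarity gives $M_{il}=\sum_jb_jh_{j+i-l}$. Hence, if $D$ and $\tilde D$ have coefficient vectors $w,\tilde w\in\mathbb R^d$,

$$w^TM\tilde w=\langle Db,\tilde Dh\rangle,\qquad w^TR\tilde w=\langle Dh,\tilde Dh\rangle.\tag{7}$$

If $h$ is an even sequence, then so is $b$, and $M$ is symmetric. One vector with $w^TMw<0$ then proves instability.

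### 3.1 Binary Source

Equiprobable symbols $\pm1$ have order 2, and here a short channel suffices. For $h=(1,c,1)$ with $0<c<2$, the sign of $x_0$ is the majority of three symbols, so $b=(\frac12,\frac12,\frac12)$. With $w=(2,-5,6,-5,2)^T$ we get $w^TMw=63-33c$. Five taps are therefore unstable for $21/11<c<2$.

### 3.2 Sparse Source

One or two taps are never unstable, since $|M_{12}|,|M_{21}|\le M_{11}=M_{22}$. Three can be. Let $P(\xi_0=1)=P(\xi_0=-1)=\theta/2$ and $P(\xi_0=0)=1-\theta$; rescaling to unit variance does not affect stability. For $h=(1,4,1)$, each of the three entries of $b$ is $\theta+O(\theta^2)$. The vector $w=(1,-2,1)^T$ gives $w^TMw=-2\theta+O(\theta^2)$. Some closeness assumption is thus necessary in Theorem 2.2.

### 3.3 Contaminated Gaussian Source

Let $\xi_0=\sqrt{1-2\tau^2}\,G+\tau\Lambda$, where $G$ is standard Gaussian and $\Lambda$ is independent with density $e^{-|x|}/2$. Then $\rho(u)=\log(1+\tau^2u^2)-\tau^2u^2$. The order is 2, and A.3 holds with $\epsilon=O(\tau^2)$. For all small $\tau>0$, four taps are stable on every channel and five taps are unstable on some channel.

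### 3.4 Sources of Every Order

Let $P(u)=1+u^{2m}+u^{4m}$. The function $e^{-u^2/2}P(\tau u)$ is the Fourier transform of

$$(2\pi)^{-1/2}e^{-x^2/2}\big[1+(-1)^m\tau^{2m}He_{2m}(x)+\tau^{4m}He_{4m}(x)\big],$$

where $He_k$ is the monic Hermite polynomial. As a polynomial in $z=\tau x$, the bracket converges coefficientwise, as $\tau\to0$, to $1+(-1)^mz^{2m}+z^{4m}\ge(1+z^{4m})/2$. For small $\tau>0$ we therefore have a probability density. Here $\rho(u)=-\log P(\tau u)$, so the order is $m$ and A.3 holds with $\epsilon=O(\tau^2)$.

## 4. Conclusion

The first nonzero even cumulant beyond the variance limits the length of a signed LMS filter that must work on every channel. Near the Gaussian law, the limit depends on the order of that cumulant and not on its size or sign. The results concern local stability in the small stepsize limit, and the unstable eigenvalue can be very small. Far from the Gaussian law, we have only placed the critical length between 3 and $d_m$.

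## Appendix: Proofs

Write $p=m-1$ and $n=2p+1$. Call $N$ *$p$-admissible* if

$$N\le2p+1\quad\text{and}\quad(N-2k)(2k-1)\le2pk\ \text{ for all integers }k\ge1.\tag{8}$$

With $t=2k-1$, the second inequality fails exactly when $N>m+t+(m-1)/t$, that is, when $N\ge m+t+\lceil m/t\rceil$. Hence (8) is equivalent to $N\le d_m-2$. Also, (8) remains true when $p$ increases.

For a symmetric source, put

$$\Phi(u)=\prod_j\varphi(uh_j),\qquad S_T(x)=\frac2\pi\int_0^T\frac{\sin ux}{u}\,du.$$

Then $|\mathrm{sgn}(x)-S_T(x)|^2\le C/(1+T^2x^2)$, and independence gives

$$E\{\xi_{-j}S_T(x_0)\}=-\frac2\pi\int_0^T\varphi'(uh_j)\prod_{i\ne j}\varphi(uh_i)\,\frac{du}u.\tag{9}$$

Wherever $\varphi=e^{-\psi}$, we have $-\varphi'(uh_j)\prod_{i\ne j}\varphi(uh_i)=\psi'(uh_j)\Phi(u)$.

### A. Sequences That Violate (6)

In Parts A and B, $L\to\infty$ and implied constants are independent of $L$. Let $e_L(j)=L^{-1/2}\mathrm{sech}(j/L)$. Since $N=d_m-1$ violates (8), one of the following choices is available, with $\deg D\le N$.

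**(I)** If $N\ge2m$, take

$$D=(1+z+z^2)^m,\qquad L'=L,\qquad g_j=e_L(j)\cos(2\pi j/3).$$

**(II)** If $(N-2s)(2s-1)>2ps$ for an integer $s\ge1$, put $r=N-s>s$ and take

$$D=(1-z)^r(1+z)^s,\qquad L'=L^{r/s},\qquad g_j=e_L(j)+(-1)^je_{L'}(j).$$

The norm $\|g\|$ tends to 1 in case (I) and to 2 in case (II).

**Lemma 1** *The number $\eta=\|D(g^n)\|$ is comparable to a fixed negative power of $L$. Moreover, $\|D(g^k)\|=o(\eta)$ for $k=1$ and for each odd $k>n$.*

*Proof.* Let $F_L$ be smooth functions whose derivatives of each order are $O(e^{-|x|})$ and converge pointwise to those of a nonzero function. Suppose $D$ vanishes to exact order $q\ge0$ at a point $\zeta$ of the unit circle. By Taylor's formula, applying $D$ to $\zeta^jF_L(j/L)$ gives

$$\zeta^jL^{-q}\big(cF_L^{(q)}(j/L)+O(L^{-1}e^{-|j|/L})\big),\qquad c\ne0.$$

The norm of this sequence is $\asymp L^{1/2-q}$.

In case (I), this gives $\|Dg\|\lesssim L^{-p-1}$. On the integers, $\cos^n(2\pi j/3)=\alpha+(1-\alpha)\cos(2\pi j/3)$ with $\alpha=(1-2^{1-n})/3\ne0$. Since $D(1)\ne0$, we get $\eta\asymp L^{-p}$. For $k>n$, we have $\|D(g^k)\|\lesssim L^{-(k-1)/2}=o(\eta)$.

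In case (II), let $k$ be odd and expand $g^k$ into multiples of $(-1)^{ij}e_L^{k-i}e_{L'}^i$. The terms $i=0$ and $i=k$ have images under $D$ of norm $O(L^{-r})$. For $0<i<k$, use $F_L(x)=\mathrm{sech}^{k-i}(x)\,\mathrm{sech}^i(xL/L')$. The image has norm

$$\asymp L^{-(k-1)/2-q}(L/L')^{i/2},$$

where $q=s$ for odd $i$ and $q=r$ for even $i$. Among these terms with $k\ge n$, the term $(k,i)=(n,1)$ strictly dominates. Its size is $L^{-p-s-(r-s)/(2s)}$. This also strictly dominates $L^{-r}$, because $(r-s)(2s-1)>2ps$. ∎

Inequality (6) would extend to $\ell^2$ by truncation, so Lemma 1 proves the "only if" part of Theorem 2.3.

### B. Proof of Theorem 2.1

We may assume that the source is symmetric. Indeed, $(\xi_0-\xi_1)/\sqrt2$ is symmetric and has the same order. A channel $h$ for that source gives $X_0$ the same law as the channel $(h_j-h_{j-J})/\sqrt2$ does for the original source, once $J$ is large.

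We need an expansion of Edgeworth type. Condition (S) below makes it valid for discrete sources.

**Lemma 2** *Let channels $h=h^{(L)}$ satisfy $\|h\|\to\nu\in(0,\infty)$ and $a:=\|h\|_\infty\asymp L^{-1/2}$. Suppose that for some $c>0$:*

**(S)** *For each fixed $K$ and all large $L$, every interval $[\tau/8,\tau]$ with $L^{-K}\le\tau\le a$ contains $|h_j|$ for at least $cL$ indices $j$.*

*Then, for each odd $K\ge n$,*

$$b=c_1h+\sum_{\substack{n\le k\le K\\k\ \mathrm{odd}}}c_kh^k+O(L^{-K/2})\quad\text{in }\ell^2.\tag{10}$$

*The scalars $c_k$ have finite limits $\bar c_k$ that depend only on the source and $\nu$, with $\bar c_1>0$ and $\bar c_n\ne0$.*

*Proof.* Choose $u_0>0$ so that $\psi=-\log\varphi$ is smooth and $\psi(u)\ge u^2/4$ on $[-u_0,u_0]$. Put $u_1=u_0/a$ and $T=L^K$.

On $[0,u_1]$ we have $0<\Phi(u)\le e^{-u^2\|h\|^2/4}$. Also $\Phi(u)\to e^{-\nu^2u^2/2}$ for each $u$. For $u\in[u_1,T^2]$, apply (S) with $\tau=u_0/u$. At least $cL$ factors of $\Phi$ lie in $(0,e^{-u_0^2/256}]$. Thus $\Phi(u)=O(e^{-c'L})$ on this range, even with one factor removed.

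The $\xi_j$ are orthonormal. By Bessel's inequality, the squared $\ell^2$ distance from $b$ to the sequence (9) is at most a constant times

$$E\frac1{1+T^2x_0^2}=\frac1T\int_0^\infty e^{-u/T}\Phi(u)\,du=O(1/T).$$

Since $|\varphi'(u)|\le|u|$, the range $[u_1,T]$ contributes $O(|h_j|Te^{-c'L})$ to (9).

On $[0,u_1]$, expand the odd function $\psi'$ through degree $K$. The remainder contributes $O(\|h^{K+2}\|)=O(a^{K+1})$ in $\ell^2$, and the coefficient of $h^k$ is

$$c_k=\frac{2\psi^{(k+1)}(0)}{\pi\,k!}\int_0^{u_1}u^{k-1}\Phi(u)\,du.$$

The lemma follows from dominated convergence, since $\psi''(0)=1$ and $\psi^{(k+1)}(0)=\pm\kappa_{k+1}$. ∎

Take $D,g,\eta$ from Part A. Let $\nu=\lim\|g\|$ and $\lambda=\bar c_n/(2\bar c_1)$, and define the even channel

$$h_j=(g_j-\lambda g_j^n)\,\mathbf 1\{|j|\le L'^2\}.$$

The truncation changes each fixed power of this sequence by $O(e^{-L})$ in $\ell^2$. Also $\|h\|\to\nu$, and $h_j=g_j(1+o(1))$ uniformly on the support.

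To check (S), note that $g_j=G(j)$ on the nonnegative multiples of 6, where $G=e_L$ or $G=e_L+e_{L'}$. This function decreases from $G(0)=a(1+o(1))\asymp L^{-1/2}$ to $G(L'^2)=O(e^{-L})$, and $|G'/G|\le1/L$. It therefore lies in $[\tau/4,\tau/2]$ on a subinterval of $[0,L'^2]$ of length at least $L\log2$. This gives (S).

Choose $K$ with $L^{-K/2}=o(\eta)$. Apart from the truncation, each odd power $h^k$ is an odd polynomial in $g$ with lowest term $g^k$. Lemma 1 and (10) now give, in $\ell^2$,

$$Dh=-\lambda D(g^n)+o(\eta),\qquad Db=(\bar c_n-\lambda\bar c_1)D(g^n)+o(\eta).$$

Hence

$$\langle Db,Dh\rangle=-\Big(\frac{\bar c_n^2}{4\bar c_1}+o(1)\Big)\eta^2<0$$

for large $L$. Since $\deg D<d$ and $M$ is symmetric, (7) completes the proof. ∎

### C. A Convolution Bound

Convolutions below are on the multiplicative unit circle $\mathbb T$ with normalized measure. Implied constants depend only on $p$.

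**Lemma 3** *Let $N$ be $p$-admissible, and let $Q$ be a real polynomial of degree at most $N$ with $|Q|\ge1$ on $\mathbb T$. Then $v=|Q|^{-2}$ satisfies $v^{*n}\lesssim v$.*

*Proof.* **Local estimates.** Write $Q(z)=c\prod_\zeta(z-\zeta)$, counting zeros with multiplicity. For $z\in\mathbb T$ and $0<y\le2$, put

$$A(z,y)=|c|\prod_\zeta(y+|z-\zeta|)\ \ge\ |Q(z)|\ \ge\ 1.$$

This increases with $y$, and changes by a bounded factor when $z$ moves by $O(y)$.

For each $y\in\{2,1,\frac12,\dots\}$, partition $\mathbb T$ into arcs of length between $y/200$ and $y/100$. To an arc $I$ with midpoint $o$, attach the open disc $\Delta$ of radius $y/20$ about $o$. Let $k$ be the number of zeros in $\Delta$. On $I$,

$$|Q(z)|\asymp A(o,y)\prod_{\zeta\in\Delta}\frac{|z-\zeta|}y.$$

If $k=0$, then $v\asymp A(o,y)^{-2}$ on $I$. If $k\ge1$, then $v(z)\lesssim\sum_{\zeta\in\Delta}\min\{1,(\ell/|z-\zeta|)^{2k}\}$ with $\ell=yA(o,y)^{-1/k}$. In both cases

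$$\int_Iv\lesssim yA(o,y)^{-1/k},\tag{11}$$

where $1/k$ is read as 2 when $k=0$.

**Decomposition.** Fix $z$. We must bound the integral of $|Q(z)|^2v(z_1)\cdots v(z_n)$ over $z_1\cdots z_n=z$. Any $n-1$ of the variables can serve as coordinates.

Let the *type* $\sigma_j$ be the point of $\{1,-1\}$ nearer to $z_j$, and let $t_j=|z_j-\sigma_j|$. Since $n$ is odd, exactly one type occurs an odd number of times. Ignoring null sets and losing a factor $n!$, we may arrange that:

- $z_1$ has that type, and has the largest $t_j$ within it;
- $t_2=\max_{j\ge2}t_j$;
- $\sigma_3=\sigma_2$.

The last is possible because each type occurs an even number of times among $z_2,\dots,z_n$.

Choose the dyadic $y$ with $y/2<t_2\le y$. Since $\sigma_2\cdots\sigma_n=1$, we have $|z-z_1|\le2py$. For each $y$ there are thus only $O(1)$ choices of types and of arcs $I_j\ni z_j$. Let $J$ be the contribution of one choice. Write $o_j,\Delta_j,k_j$ for the data of $I_j$, and $A_j=A(o_j,y)$. Then

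$$|Q(z)|\lesssim A_1,\qquad A_j\asymp A(\sigma_j,y)\quad(j\ge2).$$

**Case 1: $k_1=0$.** Here $|Q(z)|^2v(z_1)\lesssim1$. Since $v\le1$, these regions contribute $O(1)$ in total, over all scales.

From now on $k_1\ge1$. We claim that for $\sigma=\pm1$ and $y\le y'\le2$,

$$y'^{\,2p}A_1^{2-1/k_1}\lesssim A(\sigma,y')^{2-1/k_1}.\tag{12}$$

Put $\Gamma=1+|o_1-\sigma|/y'\le4/y'$. Every factor of $A(o_1,y')/A(\sigma,y')$ is at most $\Gamma$, and the $k_1$ factors with $\zeta\in\Delta_1$ are at most $2/\Gamma$. So $A_1/A(\sigma,y')\lesssim\Gamma^{N-2k_1}$. By (8), $(N-2k_1)(2-1/k_1)\le2p$, which proves (12).

**Case 2: $k_1\ge1$ and $k_2=0$.** Integrate in all variables except $z_2$. Using (11) for $z_1$ and $v\le1$ for $z_3,\dots,z_n$, we get

$$J\lesssim y^{2p}A_1^{2-1/k_1}A(\sigma_2,y)^{-2}.$$

Let $y_0$ be the distance from $\sigma_2$ to the nearest zero of $Q$. If $y\ge y_0$, then $A(\sigma_2,y)\ge y/y_0$, and (12) with $y'=y$ gives $J\lesssim(y_0/y)^{1/N}$. If $y<y_0$, take $y'=\min(y_0,2)$. Then $A(\sigma_2,y')\le2^NA(\sigma_2,y)$, and (12) gives $J\lesssim(y/y')^{2p}$. Both bounds sum to $O(1)$ over dyadic $y$.

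**Case 3: $k_1,k_2\ge1$.** A zero in $\Delta_2$ lies at distance $\asymp y$ from $\{1,-1\}$. Only $O(1)$ scales can occur, so it suffices to show $J\lesssim1$.

Let $B=\min_{\sigma=\pm1}A(\sigma,y)\ge1$. Integrating in $z_1,\dots,z_{2p}$ and using (11), (12) and $v(z_n)\le1$, we obtain

$$J\lesssim B^{2-\Sigma},\qquad\Sigma=\sum_{j=1}^{2p}\frac1{k_j}.$$

It remains to show that $\Sigma\ge2$. This is clear if one of these $k_j$ is zero, or if all are at most $p$. So assume that all are positive and that $r=\max_{j\le2p}k_j\ge p+1$. By (8), $r>N-r$.

Let $O_{\pm1}$ be the open discs of radius $y/8$ about $\pm1$. Our choice of radii gives three facts.

(i) If $\Delta_j$ meets the real axis, it lies in $O_1$ or $O_{-1}$. Indeed, its center is then within $\sqrt2\,y/20$ of $1$ or $-1$.

(ii) If $t_j>y/2$, then $\Delta_j$ misses $O_1\cup O_{-1}$, and hence misses the real axis.

(iii) $\Delta_j$ always misses $O_{-\sigma_j}$.

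The zeros of $Q$ are symmetric under conjugation. Since $2r>N$, a disc containing $r$ of them meets the real axis. By (i), some $O_\sigma$ contains at least $r$ zeros. By (ii), the sets $O_\sigma$, $\Delta_2$ and the conjugate of $\Delta_2$ are disjoint, so $r+2k_2\le N$. This forces $p\ge2$, so the index 3 occurs in $\Sigma$.

There is an index $i\in\{1,3\}$ for which $\Delta_i$ misses $O_\sigma$. If $\sigma_1$ or $\sigma_3$ equals $-\sigma$, this follows from (iii). Otherwise $\sigma_1=\sigma_2$, so $t_1\ge t_2>y/2$ and (ii) applies. For this index,

$$\Sigma\ge\frac1{k_2}+\frac1{k_i}+\frac{2p}r-\frac2r.\tag{13}$$

By (8), for every integer $l\ge1$,

$$r+2l\le N\quad\Longrightarrow\quad 2p/r\ge2-1/l.\tag{14}$$

Suppose first that $\Delta_i$ misses the real axis. Then $r+2k_i\le N$, so (14) applies to $l=\max(k_2,k_i)$. Since $r>2l$, (13) gives $\Sigma\ge2+1/l-2/r\ge2$.

Otherwise $\Delta_i\subset O_{-\sigma}$. Counting zeros in four disjoint discs gives $r+q\le N$, where $q=2k_2+k_i\ge3$. Apply (14) with $l=\lfloor q/2\rfloor\ge q/3$. We have $r>q$ and $q(1/k_2+1/k_i)\ge3+2\sqrt2>5$. Hence (13) gives $\Sigma\ge5/q+2-3/q-2/q=2$. ∎

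### D. Proof of Theorem 2.3

Only the "if" part remains. We use the classical Cauchy–Schwarz argument for weighted convolution algebras; see [8], and [9] for its multilinear and dyadic forms.

Normalize so that $\|h\|=1$ and $\max_{\mathbb T}|D|=1$, and put $\delta=\|Dh\|\in(0,1]$. By the Fejér–Riesz theorem, $1+|D|^2/\delta^2=|Q|^2$ on $\mathbb T$ for a real polynomial $Q$ of degree at most $N$. With $v=|Q|^{-2}$ and $\hat h(z)=\sum_jh_jz^j$, Parseval's identity gives $\int|\hat h|^2/v=2$.

The transform of $h^n$ is $\hat h^{*n}$, and Cauchy–Schwarz gives

$$|\hat h^{*n}|^2\le v^{*n}\cdot(|\hat h|^2/v)^{*n}.$$

By Lemma 3,

$$\delta^{-2}\|D(h^n)\|^2\le\int|\hat h^{*n}|^2/v\lesssim2^n.\qquad∎$$

### E. Proof of Theorem 2.2

Take $N=d_m-2$ and keep the normalization of Part D. We first show that

$$\|h\|_\infty^{2N}\lesssim\delta.\tag{15}$$

For $z\in\mathbb T$, with products taken over the zeros of $D$,

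$$|D(z)|\ge\prod_\zeta\frac{|z-\zeta|}{1+|\zeta|}\ge\prod_\zeta\frac{\min(1,|z-\zeta|)}3.$$

Since $v\le\min(1,\delta^2/|D|^2)$, it follows that $\int v\lesssim\delta^{1/N}$. Now (15) follows from $\|h\|_\infty^2\le(\int|\hat h|)^2\le2\int v$.

The function $\rho'$ is odd and vanishes to order $n$ at zero. By A.3 and Taylor's formula, for $u>0$,

$$\rho'(uh_j)=\sum_{\substack{n\le k\le2N-1\\k\ \mathrm{odd}}}\frac{\rho^{(k+1)}(0)}{k!}u^kh_j^k+O\big(\epsilon u^{2N+1}|h_j|^{2N+1}\big).$$

Since $N$ is $p'$-admissible for every $p'\ge p$, Theorem 2.3 gives $\|D(h^k)\|\lesssim\delta$ for each power in the sum. By (15), the remainder has norm $O(\epsilon u^{2N+1}\delta)$. As $D$ has operator norm one,

$$\|D(\rho'(uh))\|\lesssim\epsilon u(1+u^{2N})\,\delta.\tag{16}$$

Let $T\to\infty$ in (9), where now $\psi'(u)=u+\rho'(u)$. This gives

$$b=\beta h+\frac2\pi\int_0^\infty\rho'(uh)\Phi(u)\frac{du}u,\qquad\beta=\frac2\pi\int_0^\infty\Phi(u)\,du.$$

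Since $|\rho(u)|\le\epsilon u^2/2$, the function $\Phi$ lies between $e^{-(1+\epsilon)u^2/2}$ and $e^{-(1-\epsilon)u^2/2}$. Hence $\beta=\sqrt{2/\pi}+O(\epsilon)$, and (16) yields

$$\|Db-\sqrt{2/\pi}\,Dh\|\le C_m\epsilon\|Dh\|.$$

By homogeneity, this holds for every real $D$ of degree at most $N$. For $d<d_m$, (7) therefore gives

$$\big|w^T(M-\sqrt{2/\pi}\,R)\tilde w\big|\le C_m\epsilon\,(w^TRw)^{1/2}(\tilde w^TR\tilde w)^{1/2}.$$

The matrix $R$ is positive definite, because $Dh\ne0$ whenever $D\ne0$. The last inequality is thus (5). ∎
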